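# Virtual Values and Robust Introductory Prices

Claude

*Autonomous unpublished manuscript*

We study the two-period minimax regret model of new product pricing of Handel and Misra (2015). Each consumer's valuation lies between a small common lower bound and a known individual upper bound. The upper bounds have a positive continuous density on an interval with endpoints $a<b\le 2a$. We reduce the worst-case regret of an introductory price not exceeding $a$ to a maximization over two variables, and obtain three results. (1) Suppose the virtual value of the upper bounds is nonnegative at the median and, within the interquartile range, crosses its median level once from below. Then, for every positive weight $\delta$ on the second period, the best introductory price in $[0,a]$ is strictly below the static price. (2) If the density is log-concave and $\delta\le1$, the same holds with no restriction on prices. (3) As $\delta\to0$, the introductory reduction equals $\delta/4$ times the rise in virtual value from the median to the upper quartile, up to $o(\delta)$. We also show by counterexample that the median regularity condition of Handel and Misra does not imply a low introductory price. For uniform upper bounds and $\delta=1$, the optimal introductory price is $(4a+b)/10$, which corrects the published formula.

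*Keywords*: ambiguity; minimax regret; non-Bayesian learning; new products; virtual values

*We live only by knowing something about the future; while the problems of life, or of conduct at least, arise from the fact that we know so little.*
—Knight (1921)

## 1. Introduction

### 1.1. Overview

A firm is about to launch a product that consumers buy repeatedly. Market research has put a ceiling on what each consumer might pay, but the firm has no prior over the valuations below these ceilings. It will post a price, see who buys, and then revise the price. Should the chance to learn make it launch below the price it would charge in a single period?

Handel and Misra (2015), henceforth HM, pose this question for a monopolist who minimizes maximum regret and cannot commit to her second price. Their main result (Theorem 2) concerns two equally weighted periods and heterogeneous ceilings that satisfy a condition called Median Regularity. It states that the introductory price is below the static price, and that the price then rises under worst-case demand.

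In this paper we give an exact formula for the monopolist's regret in their model and allow any weight on the second period. The direction of the introductory price turns out to depend on the marginal revenue curve of the ceilings. Median Regularity does not control this curve, and HM's theorem is false as stated. We replace it with a theorem that holds for every weight on the future, and we determine how far its hypotheses can be relaxed.

### 1.2. Robust Pricing

The regret criterion goes back to Savage (1951), and Bergemann and Schlag (2008, 2011) apply it to static monopoly pricing. Caldentey et al. (2017) use it for intertemporal pricing to consumers who arrive over time. Work on learning while pricing in computer science, operations and marketing designs policies for long horizons (Kleinberg and Leighton 2003, Besbes and Zeevi 2009, Misra et al. 2019).

Closer to our setting, Allouah et al. (2023) and Bahamou et al. (2024) price from exactly observed conversion rates. They also reduce nature's problem to a low-dimensional one, but they evaluate a single pricing decision against the best posted price. Malladi (2025) characterizes sequential price experimentation when the objective is guaranteed profit. None of these papers treats HM's heterogeneous ceilings, and we know of no later sharpening or correction of HM's theorem.

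The model, the static solution and the candidate second-period prices used below are due to HM. Virtual values are due to Myerson (1981), and their reading as marginal revenues to Bulow and Roberts (1989).

### 1.3. Contributions

Throughout, ceilings have a positive continuous density on $(a,b)$ with $b\le2a$. We make four contributions.

1. We show that nature need only consider buyers who form two blocks of ceilings (Theorem 1).
2. Under a single-crossing condition on virtual values, the best introductory price in $[0,a]$ is below the static price for every second-period weight $\delta>0$. This is the price range in which HM's analysis takes place. We remove the restriction on prices when $b/a\le(2+\delta)/(1+\delta)$, and for all log-concave densities when $\delta\le1$ (Theorem 2).
3. We show that some virtual value condition is necessary and that the ratio $(2+\delta)/(1+\delta)$ is sharp. This yields two kinds of counterexample to HM's theorem (Theorem 3).
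4. We solve the uniform case with $\delta=1$ in closed form (Theorem 4).

Section 2 sets up the static problem. Section 3 contains the dynamic results, and Section 4 concludes. The longer proofs are in the appendix.

## 2. Static Monopoly Pricing Under Ambiguity

### 2.1. Model Setup and Informational Assumptions

A monopolist with zero cost faces a unit mass of consumers. A consumer with valuation $v$ buys one unit in any period in which the price is at most $v$. The firm knows only that $\ell\le v\le h$. The lower bound $\ell$ is common, and the ceiling $h$ has a known distribution $G$ on $[a,b]$. (HM write $v_L,v_H,v_{H-},v_{H+}$ for $\ell,h,a,b$.) We assume that
$$0\le \ell\le a/4,\qquad a<b\le 2a,$$
and that $G$ has a density $g$ that is continuous and positive on $(a,b)$. A *feasible demand* is any joint distribution of $(h,v)$ consistent with this information. The regret of price $r$ in one period is $E[v-r\mathbf 1\{v\ge r\}]$.

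We rank consumers by their ceilings, from the highest at $u=0$ to the lowest at $u=1$, and write
$$H(u)=G^{-1}(1-u),\qquad A(u)=\int_0^uH,\qquad P(u)=uH(u),\qquad m=H(\tfrac12),\qquad V=A(\tfrac12).$$
The virtual value $\varphi(h)=h-(1-G(h))/g(h)$ satisfies $\varphi(H(u))=P'(u)$.

### 2.2. Static Minimax Regret

Suppose a consumer's valuation is known to lie in an interval with endpoints $\alpha\le\beta$. The supremum of the regret from her at price $r$ is $\beta-\pi(r)$, where
$$\pi(r)=r\ \text{ if } r\le\alpha,\qquad \pi(r)=\min\{r,(\beta-r)^+\}\ \text{ if } r>\alpha. \tag{1}$$
Minimizing maximum regret therefore means maximizing $\Pi(r)$, the integral of $\pi(r)$ over consumers.

**Lemma 1.** *Let $\nu$ be a finite nonzero measure on $[a,b]$. The function $r\mapsto\int\min\{r,(h-r)^+\}\,d\nu$ is concave on $[0,a]$, and is maximized exactly when $2r$ is a median of $\nu$. Its maximum is the integral of $h$ over the lower half of $\nu$.*

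*Proof.* For $r\le a$ the integrand is $(h-|h-2r|)/2$. For $r>a$ it is zero or strictly below its value at $r=a$, because $h\le2a$. The claims follow since medians minimize absolute deviation. □

Taking $\nu=G$ recovers HM's Lemma 2: the static price is $p^*=m/2$, and its maximum regret is $V$.

## 3. Dynamic Monopoly Pricing Under Ambiguity

The monopolist posts an introductory price $p$ and observes what fraction of the consumers at each ceiling buy. She then chooses the price that minimizes maximum second-period regret over the demands consistent with these sales. Ties may be broken by any rule.

Total regret is first-period regret plus $\delta>0$ times second-period regret. HM take $\delta=1$, and a weight above one describes a short launch phase. Let $R(p)$ be the supremum of total regret over feasible demands. We call a price *optimal* if it minimizes $R$, and *capped-optimal* if it minimizes $R$ on $[0,a]$. We also write
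$$\bar q=\frac{1+\delta}{2+\delta},\qquad \theta=\frac{1+2\delta}{2+2\delta},\qquad \lambda(q)=\frac{A(q)-A(q/2)}{q}.$$
Since $2\lambda(q)$ is the mean of $H$ on $[q/2,q]$, the function $\lambda$ is strictly decreasing, and $\lambda(1)<p^*<\lambda(\frac12)$.

### 3.1. Second-Period Pricing

Fix $p\in(\ell,a]$ and suppose a mass $q$ buys. Let $U$ and $L$ be the integrals of $h$ over the upper and lower halves of the buyers. Put
$$W=(1-q)p+U+L,\qquad c=\max\{\ell,p/2\},\qquad \sigma=\sigma(p,q)=\max\{c,qp\}.$$

**Lemma 2.** *(a) If $L\ge\sigma$, any $r$ such that $2r$ is a median of the buyers' ceilings is an optimal second price and exceeds $p$. If $L>\sigma$, there are no other optimal second prices. When such an $r$ is charged, the supremum of total regret given these sales is*
$$(1+\delta)(1-q)p-qp+\int_{\rm buyers}\max\{(1+\delta)h-\delta r,\ (1+\delta)r\}. \tag{2}$$
*(b) If $L\le\sigma$, the supremum of total regret given these sales is at most $(1+\delta)W-qp-\delta\sigma$. Equality holds if $L<\sigma$ and $q\ne\frac12$.*

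*Proof.* Buyers' valuations lie in $[p,h]$ and nonbuyers' in $[\ell,p)$, so maximum second-period regret is $W-\Pi(r)$. By (1), $\Pi(r)=r$ on $[0,c]$, and $\Pi(r)=qr+(1-q)(p-r)$ on $(c,p]$. The maximum of $\Pi$ on $[0,p]$ is thus $\sigma$, and for $q\neq\frac12$ it is attained only at $c$ or $p$. For $r>p$, $\Pi$ is the function of Lemma 1 for the buyers, whose maximum is $L$.

If $L\ge\sigma$, every median exceeds $2L/q\ge2p$, because $G$ has no atoms. Then $p<r\le a$, and a buyer's worst valuation is either $h$ or just below $r$. This gives (a).

If $L\le\sigma$, the two periods' regrets are at most $W-qp$ and $W-\sigma$. When the second price is $c$ or $p$, both bounds are approached by putting buyers at $h$ and nonbuyers just below $p$. □

### 3.2. First-Period Pricing

Let $\Delta=\{(k,j):0\le k\le j\le1-k\}$. A pair $(k,j)$ represents sales to the ranks $[0,k]\cup[j,j+k]$, so that $q=2k$, $U=A(k)$ and $L=A(j+k)-A(j)$. Define
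$$J(p;k,j)=(1+\delta)p-2(2+\delta)kp+(1+\delta)\Big[A(k)+\int_j^{j+k}\max\{H(u),\theta H(j)\}\,du\Big]-\delta kH(j),$$
$$K(p;k,j)=(1+\delta)\big[(1-2k)p+A(k)+L\big]-2kp-\delta\sigma(p,2k).$$
Here $J$ is expression (2) with $r=H(j)/2$, and $K$ is the bound in Lemma 2(b). With $\max\emptyset=-\infty$, put
$$I(p)=\max\{J:(k,j)\in\Delta,\ L\ge\sigma\},\qquad N(p)=\max\{K:(k,j)\in\Delta,\ L\le\sigma\}.$$

**Theorem 1 (Worst-Case Demand).** *For every $\delta>0$ and every tie-breaking rule, $R=\max\{I,N\}$ on $(\ell,a]$, and $R$ is continuous there.*

*Proof.* See Appendix A.1. □

A first consequence is that learning always has value. Since $A$ is strictly concave and $(\bar q+\delta\bar q/2)/(1+\delta)=\frac12$,
$$\gamma:=(1+\delta)V-A(\bar q)-\delta A(\bar q/2)>0.$$

**Lemma 3.** *We have $R(p)\ge(1+\delta)V$ for $p\le p^*/2$ and for $\lambda(\frac12)\le p\le a$. Capped-optimal prices exist, and their regret is at most $(1+\delta)V-\gamma$.*

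*Proof.* See Appendix A.2. □

To sign the introductory price we use the following condition. Let $Q_{1/4}$ and $Q_{3/4}$ be the lower and upper quartiles of $G$.

**Assumption 1 (Single Crossing).** *$\varphi(m)\ge0$; $\varphi(h)\le\varphi(m)$ for $Q_{1/4}<h<m$; and $\varphi(h)>\varphi(m)$ for $m<h<Q_{3/4}$.*

The top and bottom quarters of $G$ are unrestricted. The assumption holds whenever $\varphi$ is strictly increasing. Indeed, $P$ is then concave, so $a=P(1)\le m/2+\varphi(m)/2$, which gives $\varphi(m)\ge2a-m>0$. In particular it holds for every log-concave density, including the uniform and the truncated normal.

**Theorem 2 (Low Introductory Prices).**

*(a) Under Assumption 1, for every $\delta>0$, every capped-optimal price is strictly below $p^*$.*

*(b) The optimal prices are exactly the capped-optimal prices in each of these cases:*

- *(i) $a\ge2\bar qV$, which holds whenever $b/a\le(2+\delta)/(1+\delta)$;*
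- *(ii) $\delta\le1$ and $g$ is log-concave.*

*In particular, if $g$ is log-concave and $\delta\le1$, then optimal prices exist and all are strictly below $p^*$.*

*(c) For every $G$, every $\delta>0$ and every $p\in(\ell,p^*]$, each pair $(k,j)$ attaining $R(p)$ in Theorem 1 has $L\ge\sigma$. After these sales it is optimal to raise the price to $H(j)/2$, although if $L=\sigma$ this ties with not raising it.*

*Proof.* See Appendices A.3–A.5. □

The following comparison shows why virtual values appear. The guarantee in Lemma 3 is achieved by the price
$$\hat p=\frac{P(\bar q)+\delta P(\bar q/2)}{1+\delta},\qquad\text{whereas}\qquad p^*=P(\tfrac12).$$
The dynamic problem involves two consumers, the marginal buyer and the median buyer, whose ranks have weighted average one half. Averaging the revenue curve $P$ over these ranks lowers the price when $P$ is concave. The price $\hat p$ need not be optimal, and the proof makes this comparison for the exact regret.

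### 3.3. The Role of the Assumptions

In our notation, HM's Median Regularity requires that (I) $P'>0$ on $(0,\frac12]$, and (II) $H(u/2)-H(u)$ has a positive derivative.

**Theorem 3 (Sharpness).**

*(a) For every $G$, optimal prices exist for all small $\delta$, and any choice $p_1^*$ of them satisfies*
$$p_1^*=p^*-\frac\delta4\big[\varphi(Q_{3/4})-\varphi(m)\big]+o(\delta)\qquad\text{as }\delta\to0.$$
*Hence the conclusion of Theorem 2(a) fails for small $\delta$ whenever $\varphi(Q_{3/4})<\varphi(m)$.*

*(b) Let $\delta=1$. There are distributions with a smooth positive density and $b/a$ arbitrarily close to one that satisfy Median Regularity, and for which every optimal price lies in $(p^*,a]$.*

*(c) Let $\delta>0$ and $(2+\delta)/(1+\delta)<b/a\le2$. There is a distribution on $[a,b]$ that satisfies both Assumption 1 and Median Regularity, and for which some price above $a$ has lower regret than every price in $[0,a]$.*

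*Proof.* See Appendix A.6. □

Part (b) contradicts HM's Theorem 2 even when prices are capped at $a$. Part (c) describes a different failure. When ceilings are dispersed enough, the monopolist may prefer a launch price that she knows some consumers will reject.

### 3.4. Dynamic Pricing with Uniform Ceilings

**Theorem 4.** *Let $G$ be uniform on $[a,b]$ and let $\delta=1$. The unique optimal introductory price and its regret are*
$$p_1^*=\frac{4a+b}{10},\qquad R(p_1^*)=\frac{8a+17b}{25}.$$
*Under one worst-case demand, four fifths of consumers buy and the price rises to $(2a+3b)/10$. The same regret is approached by demands after which the price stays unchanged.*

*Proof.* See Appendix A.7. □

HM's Theorem 3 gives the price $(49a+23b)/144$. The printed outline of their argument compares raising the price with halving it. It omits keeping the price unchanged, which their Lemma 3 allows. At their price, the worst case comes from sales after which the price is kept unchanged.

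Table 1 uses their numerical example, with values from the formulas in Appendix A.7. The optimal price gains $0.56$ over pricing without learning, while the published price gains $0.15$.

**Table 1.** Maximum regret for $\ell=2$, $h\sim U[10,18]$, $\delta=1$

| Policy | First price | Maximum regret |
|---|---|---|
| Static price in both periods | 7.00 | 16.00 |
| HM's price, then reoptimize | 6.28 | 15.85 |
| Static price, then reoptimize | 7.00 | 15.78 |
| Price of Theorem 4, then reoptimize | 5.80 | 15.44 |

### 3.5. Summary of Results

Table 2 collects the comparisons with the static price.

**Table 2.** Introductory versus static price

| Ceilings | Weight | Prices allowed | Result |
|---|---|---|---|
| Assumption 1 | any $\delta>0$ | $[0,a]$ | $p_1^*<p^*$ |
| Assumption 1 and $b/a\le\frac{2+\delta}{1+\delta}$ | any $\delta>0$ | all | $p_1^*<p^*$ |
| Log-concave density | $\delta\le1$ | all | $p_1^*<p^*$ |
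| $\varphi(Q_{3/4})<\varphi(m)$ | small $\delta$ | all | $p_1^*>p^*$ |
| Median Regularity only | $\delta=1$ | all | either direction |

## 4. Conclusion

Heterogeneous prelaunch information does not by itself justify a low introductory price. A low price is justified when marginal revenue, computed from the ceilings, rises through the median, and prices above the lowest ceiling are either excluded or unprofitable. Log-concave densities meet both requirements for every discount factor up to one.

The analysis has limitations. It keeps HM's two periods, deterministic prices and support condition $b\le2a$. Assumption 1 concerns the whole interquartile range, while the necessary condition in Theorem 3(a) compares only two points. A simple condition that is both necessary and sufficient at a fixed $\delta$ remains open.

## Appendix

### A.1. Proof of Theorem 1

For $(k,j)\in\Delta$, define
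$$M=K+\delta(\sigma-L),\qquad f_p(q)=(1+\delta)p-(2+\delta)qp+A(q)+\delta A(q/2).$$
For $r=H(j)/2\le a$ we have
$$\max\{(1+\delta)h-\delta r,(1+\delta)r\}\le(1+\delta)h-\delta\min\{r,h-r\},$$
with strict inequality when $r<h<2r$. Integrating over the two blocks, and using Lemma 1 and $L\le A(2k)-A(k)$, gives
$$J\le M\le f_p(2k),\qquad J<M\ \text{ if }k>0. \tag{3}$$
A pair with $L=\sigma$ has $k>0$, and hence $J<K\le N(p)$. Consequently,
$$\text{if } I(p)\ge N(p),\text{ every maximizer for } I(p) \text{ has } L>\sigma. \tag{4}$$

*Upper bound.* Consider any sales of mass $2k$.

If $L>\sigma$, the second price is $H(j)/2$ for a rank $j$ with buyer mass $k$ on each side, so $(k,j)\in\Delta$. The integrand in (2) is nondecreasing in $h$. Moving the two halves of the buyers to $[0,k]$ and $[j,j+k]$ therefore lowers neither (2) nor $L$. Regret is thus at most $I(p)$.

If $L\le\sigma$, note that $U\le A(k)$ and $A(1)-A(1-k)\le L\le A(2k)-A(k)$. Some pair $(k,j)\in\Delta$ has the same $L$, so Lemma 2(b) bounds regret by $N(p)$.

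*Lower bound.* Every pair with $L\le\sigma$ is a limit of pairs with $L<\sigma$. For $k=0$ this is immediate, and otherwise we perturb as follows.

- If $2kp\le c$, decrease $k$.
- If $2kp>c$ and $j<1-k$, increase $j$.
- If $2kp>c$ and $j=1-k$, decrease $k$ while keeping $j=1-k$. This lowers $L/k$.

A further perturbation ensures $k\ne\frac14$, so Lemma 2(b) gives $R\ge N$.

If $I(p)>N(p)$, take a maximizer, which has $L>\sigma$ by (4). Sales to $[0,k-\epsilon]\cup[j,j+k]$ have the unique median $H(j+\epsilon/2)$. Lemma 2(a) and $\epsilon\to0$ give $R(p)\ge I(p)$.

*Continuity.* By compactness, $\max\{I,N\}$ is upper semicontinuous. At each $p$ its value is approached by pairs that satisfy their constraint strictly. Such pairs remain feasible at nearby prices, which gives lower semicontinuity. □

Combining Theorem 1 with (3) gives, for all $p\in(\ell,a]$ and $(k,j)\in\Delta$,
$$J(p;k,j)-\delta(\sigma-L)^+\ \le\ R(p)\ \le\ \max_{0\le q\le1} f_p(q). \tag{5}$$

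### A.2. Proof of Lemma 3

Let $p\le p^*/2$. Put the upper half of the consumers at $v=h$ and the rest just below $p^*$. Everyone buys, and the second price is $p^*$. Regret approaches $V+p^*/2-p+\delta V\ge(1+\delta)V$.

For $\lambda(\frac12)\le p\le a$, the pair $(\frac14,\frac14)$ has $L\le p/2=\sigma$ and $K=(1+\delta)V$.

Finally, $\hat p=[H(\bar q)+\frac\delta2H(\bar q/2)]/(2+\delta)$ lies in $[a/2,b/2]$, and the concave function $f_{\hat p}$ is stationary at $\bar q$. By (5), $R(\hat p)\le f_{\hat p}(\bar q)=(1+\delta)V-\gamma$. The minimum is attained because $R$ is continuous on $[p^*/2,a]\subset(\ell,a]$. □

### A.3. Proof of Theorem 2(a)

Put $s=P'(\frac12)=m+H'(\frac12)/2$. Assumption 1 gives $0\le s<m$, $P'>s$ on $(\frac14,\frac12)$, and
$$P(u)\le m/2+s(u-\tfrac12)\quad\text{on }[\tfrac14,\tfrac34],\quad\text{strictly for }u<\tfrac12. \tag{6}$$
Dividing by $u$ and integrating over $[\frac38,\frac34]$ gives
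$$\lambda(\tfrac34)\le s/2+\tfrac23(m-s)\ln2<p^*. \tag{7}$$

*Step 1. $N$ is strictly increasing on $[p^*-\epsilon,\lambda(\frac12)]$ for some $\epsilon>0$.*

For $p\ge a/2$ we have $c=p/2$. A pair with $k<\frac14$ that is feasible for $N$ stays feasible as $p$ rises, and its $K$ has slope $(2+\delta)(\frac12-2k)>0$ in $p$. It therefore suffices to prove the claim for $N^+$, the maximum over feasible pairs with $k\ge\frac14$. These pairs have $L\le2kp$ and
$$K/(1+\delta)=p+[A(k)-2kp]+[L-2kp].$$

Write $p=\lambda(q)$ with $q\in[\frac12,1]$, so that $H(q)<2p<H(q/2)$. For $2k\le q$, the right side is at most $p+A(k)-2kp$, which increases in $k$. For $2k\ge q$, it is at most $p+A(2k)-4kp$, which decreases in $k$. The feasible pair $k=j=q/2$ attains both bounds. Hence
$$N^+(\lambda(q))=(1+\delta)\Phi(q),\qquad \Phi(q)=A(q)+(1-2q)\lambda(q). \tag{8}$$
This formula does not use Assumption 1. Since $(q\lambda(q))'=[P(q)-P(q/2)]/q$, differentiation gives
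$$q\Phi'(q)=\frac{1-q}{q}P(q)+\frac{2q-1}{q}P(q/2)-\lambda(q).$$
The two weights sum to one, and they average the ranks $q$ and $q/2$ to $\frac12$. By (6), $q\Phi'(q)<p^*-\lambda(q)$ for $\frac12<q\le\frac34$.

By (7), the solution $q^\circ$ of $\lambda(q^\circ)=p^*$ lies in $(\frac12,\frac34)$. Thus $\Phi'<0$ on $(\frac12,q^\circ]$ and slightly beyond. Since $\lambda$ is decreasing, Step 1 follows.

*Step 2. If $I(p^*)\ge N(p^*)$, every maximizer for $I(p^*)$ has $2k<\bar q$.*

Suppose instead that a maximizer has $\kappa:=(2+\delta)k-(1+\delta)/2\ge0$, so $k>\frac14$. By (4), $L>\sigma=km$, so the mean of $H$ on $[j,j+k]$ exceeds $m$. This gives $j<\frac12$. Since $(j+k)/2\le j$, it also gives $\lambda(j+k)>p^*$, and so $j+k<\frac34$ by (7).

The pairs $(tk,tj)$ are feasible for $t$ near one. It therefore suffices to show that $D=\frac{d}{dt}J(p^*;tk,tj)\big|_{t=1}$ is negative.

Let $\xi$ be the largest point of $[j,j+k]$ with $H(\xi)\ge\theta H(j)$, and let $n=j+k-\xi$. Then $nH(\xi)=n\theta H(j)$. The integral in $J$ has derivative
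$$(j+k)H(\xi)-jH(j)+n\theta jH'(j)=P(\xi)-P(j)+n\theta P'(j).$$
With $C=\delta k-(\delta+\frac12)n$, it follows that
$$D=(1+\delta)\big[P(k)-P(j)+P(\xi)\big]-CP'(j)-(2+\delta)km.$$

If $C>0$, we use $P'(j)>s$, the bound $P(k)-P(j)\le-s(j-k)$, and (6) at $\xi$. These give
$$D<(1+\delta)\big[m/2+s(2k-n-\tfrac12)\big]-Cs-(2+\delta)km=-\kappa(m-s)-sn/2\le0.$$

If $C\le0$, then $n>0$ and $P(\xi)=\theta\xi H(j)$. We use $P(k)\le P(j)$, $P'(j)\le H(j)$, $k\le j$ and $\kappa\geq0$. These give
$$D\le\big[(\delta+\tfrac12)j+k/2\big]H(j)-(2+\delta)km\le(1+\delta)\big[P(j)-P(\tfrac12)\big]<0.$$
Both cases contradict maximality.

*Step 3. $R(p)\ge R(p^*)$ for $p^*\le p\le\lambda(\frac12)$.*

If $R(p^*)=N(p^*)$, this follows from Step 1. Otherwise, take a maximizer $(k,j)$ for $I(p^*)$. By Step 2, its $J$ is increasing in the price.

If $L\ge\sigma(p,2k)$, then $R(p)\ge J(p;k,j)\ge R(p^*)$. If not, then $L=\sigma(p',2k)$ for some $p'\in(p^*,p)$. Step 1 and (3) give
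$$R(p)\ge N(p')\ge K(p';k,j)\ge J(p';k,j)\ge R(p^*).$$

*Step 4. $R(p)<R(p^*)$ for all $p<p^*$ close to $p^*$.*

Otherwise there are prices $p_i<p^*$ tending to $p^*$ with $R(p_i)\ge R(p^*)$. By Step 1, $R(p_i)=I(p_i)$ for large $i$. Along a subsequence, the maximizers $(k_i,j_i)$ converge to a pair that is feasible for $I(p^*)$ and has $J\ge R(p^*)$.

By (4) and Step 2, this limit has $L>\sigma$ and $2k<\bar q$. For large $i$, therefore, $(k_i,j_i)$ is feasible at $p^*$ and $2k_i<\bar q$. Then $R(p_i)<J(p^*;k_i,j_i)\le R(p^*)$, a contradiction.

Steps 3 and 4 exclude the prices in $[p^*,\lambda(\frac12)]$, and Lemma 3 excludes those in $[\lambda(\frac12),a]$. □

### A.4. Proof of Theorem 2(b)

Let $\Lambda(p)=\int_a^pG=E(p-h)^+$. We first bound the regret of prices above $a$, for any $G$.

**Claim.** *If $p>a$, then*
$$R(p)\ge(1+\delta)\big[t/(2\bar q)-\Lambda(t)\big]\quad\text{for all }t\in[a,\min\{p,m\}]. \tag{9}$$
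*If $a<p\le m$ and $z=\Lambda(p)/p$, then*
$$R(p)\ge(1+\delta)\Big[V-\int_{1/2-z}^{1/2}(H(u)-p)\,du\Big]. \tag{10}$$

*Proof.* For (9), put each valuation just below $\min\{h,p\}$, so that nobody buys. By Lemma 1 the second price is $t/2$, where $t=\min\{p,m\}$. In the limit, regret is at least $(1+\delta)(t-\Lambda(t))-\delta t/2$. This is the right side of (9), which is increasing on $[a,m]$.

For (10), let the top $q$ ranks buy, with $q$ slightly above $\frac12-z$. We check that the monopolist keeps the price $p$, at which $\Pi(p)=qp$.

- On $[0,p/2]$, $\Pi$ agrees with its static counterpart. It therefore increases to $\Pi(p/2)=p/2-\Lambda(p)<qp$.
- On $[p/2,p]$, $\Pi$ is convex by (1).
- For $r>p$, $\Pi(r)\le q(b-p)<qp$.

So $p$ is the unique optimal second price. With valuations at the top of their intervals, regret approaches $(1+\delta)[A(q)+(1-2q)p-\Lambda(p)]$. Now let $q\downarrow\frac12-z$. □

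By Lemma 3, it suffices to show that $R(p)>(1+\delta)V-\gamma$ for $p>a$. Case (i) follows from (9) with $t=a$. The ratio condition implies $a\ge2\bar qV$ because $2V<b$.

For case (ii), rescale so that $a=1$. Put $\tau=1/(2g(m))$ and $t_0=\min\{m,2\bar q\}\le\frac43$. We use two standard facts about a log-concave density.

- Both $G$ and $1-G$ are log-concave (Bagnoli and Bergstrom 2005).
- The function $g\circ H$ is concave (Bobkov 1996), because its derivative $-(\ln g)'(H(u))$ is nonincreasing. Hence $|H'|=1/(g\circ H)$ is convex.

*Step 1. Prices $p\ge t_0$.* By (9), it suffices to show that $V+\Lambda(t_0)\le t_0/(2\bar q)$.

Suppose $t_0=m$. By log-concavity, $1-G(h)$ is at least $2^{-(h-1)/(m-1)}$ on $[1,m]$, and at most this quantity beyond $m$. Hence
$$\Lambda(m)+V-\frac m2=\int_1^mG+\int_m^b(1-G)\le(m-1)\Big(1-\frac1{2\ln2}\Big)+\frac{m-1}{2\ln 2}=m-1\le\frac m4.$$
This suffices because $1/(2\bar q)\ge\frac34$.

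Suppose $t_0=2\bar q<m$. By log-concavity, $G(h)$ is at least $2^{-(2-h)/(2-m)}$ on $[m,2]$, and at most this quantity below $m$. Using $2^{-x}\le1/(ex\ln2)$, we obtain
$$\Lambda(t_0)\le(2-m)\frac{\ln(3/2)}{e\ln2}<0.22(2-m)<(2-m)\Big(\frac1{2\ln2}-\frac12\Big)\le\int_m^2\Big(G-\frac12\Big)=1-V.$$

*Step 2. A lower bound on $\gamma$.* Integration by parts gives $\gamma=\int\omega|H'|$. Here $\omega$ is the triangular function on $[\bar q/2,\bar q]$ with peak value $\bar q-\frac12$ at $u=\frac12$. Its area is $\bar q(\bar q-\frac12)/4$, and its centroid is $\bar u=\bar q/2+\frac16\le\frac12$.

Since $G/g$ is nondecreasing, $|H'(\bar u)|\ge\tau/(1-\bar u)$. Jensen's inequality and $1+\delta=\bar q/(1-\bar q)$ give
$$\frac\gamma{1+\delta}\ge\tau\Big(1-\frac1{2\bar q}\Big)\frac{3\bar q(1-\bar q)}{2(5-3\bar q)}\ge\frac3{28}\,\tau\Big(1-\frac1{2\bar q}\Big). \tag{11}$$
The last inequality holds because $(2\bar q-1)(7\bar q-5)\le0$.

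*Step 3. Prices $1<p<t_0$.* Let $y=G(p)\in(0,\frac12)$. Log-concavity of $1-G$ gives
$$\frac{\Lambda(p)}{p-1}\le\int_0^1\big[1-(1-y)^t\big]dt\le\frac y2+\frac{y^2}8.$$
For the second inequality, note that the integral is a power series in $y$ with nonnegative coefficients and leading term $y/2$. It is therefore enough to check $y=\frac12$, where $1-1/(2\ln2)<9/32$. It follows that $z\le(1-1/p)(y/2+y^2/8)\le9/128$.

The tangents to $\ln G$ and $\ln(1-G)$ at $m$ give
$$m-p\le-\tau\ln(2y),\qquad H(u)-m\le-\tau\ln(2u).$$
By convexity, the mean of $-\ln(2u)$ on $[\frac12-z,\frac12]$ is at most $-\frac12\ln(1-2z)\le\frac12\ln\frac{64}{55}<\ln1.08$. Using $y^i\ln(x/y)\le x^i/(ie)$ for $i=1,2$, we obtain
$$\int_{1/2-z}^{1/2}(H-p)\le\tau\Big(1-\frac1p\Big)\Big(\frac y2+\frac{y^2}8\Big)\ln\frac{0.54}y\le\tau\Big(1-\frac1p\Big)\frac{0.27+0.54^2/16}{e}.$$
The last factor is less than $0.1061<3/28$, and $p<2\bar q$. Hence (10) and (11) give $R(p)>(1+\delta)V-\gamma$. □

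### A.5. Proof of Theorem 2(c)

Suppose a maximizer for $N(p)$ has $L<\sigma$. It is then a local maximizer of $K$ on $\Delta$. If $k>0$, then $K$ is strictly decreasing in $j$, so $j=k$. If $k=0$, we may take $j=0$. Thus $q=2k$ locally maximizes
$$(1+\delta)[(1-q)p+A(q)]-qp-\delta\sigma(p,q).$$
The right derivative of this function is at least $(1+\delta)(H(q)-2p)$.

If $H(q)>2p$, this forces $q=1$, and then $\sigma=qp$. If $H(q)\le2p\le m$, then $q\ge\frac12$ and $p\ge a/2$, so again $\sigma=qp$. In this second case we also have $H(q)\ge2p$: this follows from the left derivative if $q>\frac12$, and from $m\ge2p$ if $q=\frac12$.

In both cases $H(q)\ge2p$, so $L>qp=\sigma$, a contradiction. Lemma 2(a) completes the proof. □

### A.6. Proof of Theorem 3

**(a)** Since $V<a$, Theorem 2(b)(i) applies for small $\delta$. As $\delta\to0$, both $J$ and $K$ converge uniformly to
$$p+\int_{[0,k]\cup[j,j+k]}(H-2p).$$
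The maximum of this expression over $\Delta$ is the static maximum regret, which is uniquely minimized at $p^*$. Hence $p_1^*\to p^*$.

At $p^*$ the unique maximizer of the limit is $(\frac14,\frac14)$, where $L>\sigma$. For $(p,\delta)$ near $(p^*,0)$, therefore, $R(p)$ is the maximum of $J$ over a fixed small neighborhood of this pair in $\Delta$. All maximizers tend to $(\frac14,\frac14)$ as $(p,\delta)\to(p^*,0)$.

On this neighborhood, for small $\delta$, we have $\theta H(j)<a$ and
$$\partial J/\partial j=(1+\delta)[H(j+k)-H(j)]-\delta kH'(j)<0.$$
So every maximizer has $j=k$, and $q=2k$ satisfies the first-order condition
$$(2+\delta)p=(1+\delta)H(q)-\tfrac\delta2P'(q/2). \tag{12}$$

Locally, $R$ is a maximum of affine functions of $p$ with slopes $(2+\delta)(\bar q-q)$. At its minimizer $p_1^*$ there are thus maximizers $q_-\le\bar q\le q_+$. Apply (12) to both, and use $H(q_+)\le H(\bar q)\le H(q_-)$ and the continuity of $P'$. This gives
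$$(2+\delta)p_1^*=(1+\delta)H(\bar q)-\tfrac\delta2P'(\tfrac14)+o(\delta).$$
Finally, $H(\bar q)=m+\frac\delta2[P'(\frac12)-m]+o(\delta)$. Substitution gives the expansion.

**(b)** Fix $\eta\in(0,\frac1{10})$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac25-\eta]$ and to $0$ on $[\frac25,1]$. Put
$$Z(u)=\chi(u)+\chi(u/2)-1+\eta(\tfrac12-u),\qquad H=1+\epsilon Z.$$
Then $H'<0$ and $p^*=\frac12$. Condition (II) holds because $Z(u/2)-Z(u)=1-\chi(u)+\eta u/2$. For $\epsilon$ small given $\eta$, condition (I) holds and $b/a$ is close to one, so Theorem 2(b)(i) applies.

We have $Z(\frac25)=\eta/10$. Also, $Z$ is within $O(\eta)$ in $L^1$ of the step function equal to $1$, $0$ and $-1$ on $(0,\frac25)$, $(\frac25,\frac45)$ and $(\frac45,1)$. The implied constants here and below are absolute.

For $\ell<p\le\frac12$, the lower bound in (5) with $k=j=\frac25$ gives
$$R(p)\ge-\tfrac25p+2A(\tfrac45)-\tfrac25H(\tfrac25)-O(\epsilon\eta)\ge1+\tfrac45\epsilon-O(\epsilon\eta).$$
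For $p=\frac12+\frac\epsilon6$, we have
$$f_p(q)=1+\epsilon\Big[\tfrac13-\tfrac q2+\int_0^qZ+\int_0^{q/2}Z\Big].$$
With the step function in place of $Z$, the bracket is piecewise linear. Its values at $q=0,\frac25,\frac45,1$ are $\frac13,\frac{11}{15},\frac{11}{15},\frac{13}{30}$. The upper bound in (5) gives $R(p)\le1+\frac{11}{15}\epsilon+O(\epsilon\eta)$.

For small $\eta$, this price beats every price in $(\ell,p^*]$. Lemma 3 excludes prices at most $\ell$.

**(c)** Let $H_0$ equal $b$ on $[0,\bar q]$ and fall linearly to $a$ at $u=1$. Approximate it uniformly by concave $C^1$ functions $H$ with $H'<0$ and the same endpoint values. For each of these, $P'=H+uH'$ is strictly decreasing, so Assumption 1 and (I) hold. Concavity of $H$ gives (II). Limits below are taken along this approximation.

For $\ell<p\le b/2$, apply the lower bound in (5) with $k=j=\bar q/2$. Here $(\sigma-L)^+\to0$ uniformly in $p$, and
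$$J\ge(1+\delta)A(\bar q)-\delta P(\bar q/2)\to(1+\delta)b/2.$$
Lemma 3 covers the other prices in $[0,a]$. Hence $\min_{[0,a]}R\ge(1+\delta)b/2-o(1)$.

Now fix $p\in(a,\bar qb)$, an interval that is nonempty by hypothesis. After any sales of mass $q$, the mean valuation is at most $qb+(1-q)p-\Lambda(p)$, and the same bound holds for the mean of the updated upper bounds. Moreover, $\Pi(p/2)=p/2-\Lambda(p)$ and $\Pi(p)=qp$. Total regret is therefore at most
$$(1+\delta)[qb+(1-q)p-\Lambda(p)]-qp-\delta\max\{p/2-\Lambda(p),\,qp\}.$$
This expression increases in $q$ up to $\frac12-\Lambda(p)/p$, because $p<\bar qb$. It then decreases, because $2p>b$. Thus
$$R(p)\le(1+\delta)\big[b/2-\Lambda(p)(b-p)/p\big].$$
Since $\Lambda(p)$ has a positive limit, $p$ eventually beats every price in $[0,a]$. □

### A.7. Proof of Theorem 4

By Theorem 2(b)(ii) and Lemma 3, we need only consider $p\in(\ell,a]$. Put $d=b-a$, so that $H(u)=b-du$ and $b/d\ge2$. Write $2p=b-wd$. The claimed price corresponds to $w=\frac45$, and the claimed regret is $b-\frac8{25}d$.

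*Sales followed by a price increase.* Direct integration gives
$$J=2p+d\,[3wk-2k^2-jk+n^2],\qquad n=\big(k+\tfrac j4-\tfrac b{4d}\big)^+\le k.$$
This is nonincreasing in $j$, since its derivative is $d(n/2-k)$. On $j=k$ it is concave in $k$. For $0\le w\le\frac45$ it is stationary at $k=w/2$, where $n=0$. Hence
$$I(p)\le b+d\big(\tfrac34w^2-w\big)\qquad\text{for }0\le w\le\tfrac45.$$
At $w=\frac45$ the pair $(\frac25,\frac25)$ has $L>\sigma$ and attains this bound, which equals $b-\frac8{25}d$. The second price is $H(\frac25)/2=(2a+3b)/10$. This pair stays feasible at lower prices, and its $J$ has slope $-\frac25$ in $p$. Every lower price therefore has strictly larger regret.

*Sales followed by a price cut.* For $k\le\frac14$ and $\frac12\le w\le\frac45$, a pair feasible for $N$ satisfies, by (3),
$$K\le f_p(2k)=2p+d\big(3wk-\tfrac52k^2\big)\le b-d\big(\tfrac w4+\tfrac5{32}\big).$$
At $w=\frac45$ this is below $b-\frac8{25}d$.

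*Sales followed by an unchanged price.* For $\frac38\le w\le\frac34$, formula (8) with $q=4w/3$ gives
$$N^+=b+d\big(\tfrac89w^2-w\big)\ge b-\tfrac9{32}d>b-\tfrac8{25}d.$$

For $\frac34\le w\le\frac45$, the constraint $L\le2kp$ reads $j+k/2\ge w$, which forces $k\le2-2w$. Also $K\le2p+d(2wk-k^2)$, which is increasing in $k$ on this range. Equality holds at $(k,j)=(2-2w,2w-1)$, so
$$N^+=b+d(-8w^2+11w-4).$$
This decreases strictly to $b-\frac8{25}d$ at $w=\frac45$. There the maximizer has $q=\frac45$, so the demands approaching it in Appendix A.1 leave the price unchanged.

For $w<\frac38$, Lemma 3 gives $R\ge2V=b-d/4$. Together these bounds prove the theorem.

They also show that $R=N^+=b+d(\frac89w^2-w)$ for $\frac12\le w\le\frac34$. Table 1 uses this formula at $w=\frac12$, the static price, and at $w=\frac{49}{72}$, HM's price. □
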